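# A SHORT PROOF OF THE LEXICOGRAPHICAL CHARACTERIZATION OF EFFICIENT POINTS OF A CONVEX POLYHEDRON

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C29

**Summary.** Martínez-Legaz characterized, by means of matrix multipliers, the efficient points of a convex polyhedron in $R^p$ for any convex ordering cone that is not a subspace. We give a short proof of his theorem, including the rank condition and the bound on the number of rows. Its only tool is that a convex cone which is not the whole space lies in a half-space. No Farkas lemma, lexicographical separation theorem or structure theorem for polyhedra is assumed. The same argument proves his companion theorem, in which the ordering cone is polyhedral and the admissible set is cone convex.

## INTRODUCTION

When the ordering cone is not closed, one linear functional may not suffice to certify that a point of a polyhedron is efficient. The main result of Martínez-Legaz (1991, Theorem 2) says that finitely many always do. Each of them is minimized over the whole polyhedron at the given point, and together they are lexicographically positive on the strictly positive vectors.

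The original proof, the only one known to us, starts from the lexicographical characterization of efficiency in Gorokhovik (1986). It continues with a nonhomogeneous lexicographical Farkas theorem and a factorization theorem for lexicographically nonnegative matrices, both from Martínez-Legaz (1984). One could instead iterate the polyhedral separation theorem [Theorem 20.2 in Rockafellar (1970)], in the manner of facial reduction [see Lourenço, Muramatsu and Tsuchiya (2018)], but this leaves the polyhedral part of the work to that theorem. We shall replace all these results by one lemma, proved in a paragraph, and apply it once.

The technique in the lemma is known. Repeated separation, followed by a correction that makes the functionals nonnegative, is used by Van Camp, de Cooman and Miranda (2018). Che, Kim, Kojima and Ryan (2024) and Kambhampati (2026) make this correction by adding large multiples of earlier functionals, as we shall; the same row operations underlie the factorization mentioned above. Kambhampati's argument, whose strategy he credits to Q. Liu, is the closest to ours. These last two papers characterize efficiency for the componentwise order, so they concern a special case of the companion theorem [Theorem 8 in Martínez-Legaz (1991)] and do not treat arbitrary ordering cones. The lemma is also related to the lexicographical description of faces, for which see Scott (2026).

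Our simplification has two sources. First, we run the construction on a single cone, until the kernel of the matrix lies inside that cone. Second, we run it in the space of constraint values, the classical setting for multiplier rules [see Fan, Glicksberg and Hoffman (1957)]. There the polyhedron is represented by the nonnegative orthant, and the matrix we construct is already the multiplier. Hence no Farkas theorem is needed to produce one.

## DEFINITIONS AND NOTATION

Vectors are columns, $e_j$ is the $j$-th unit vector, $\geq$ is the componentwise order and $R^\ell_+=\{z\in R^\ell \mid z\geq 0\}$. We write $z>_L0$ when $z$ has a nonzero entry and the first such entry is positive, and $z\geq_L z'$ when $z-z'>_L0$ or $z=z'$. A matrix is called nonnegative when all its entries are. Convex cones contain the origin and need not be closed.

Throughout, $D\subset R^p$ is a convex cone which is not a subspace, and

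$$D_S=D\setminus(-D),\qquad q=\operatorname{codim}\,\big(D\cap(-D)\big).$$

Thus $D_S\neq\emptyset$. Moreover,

$$d\in D_S,\quad d'\in D,\quad t>0\quad\Longrightarrow\quad (d+d')/t\in D_S, \tag{1}$$

because $-(d+d')\in D$ would give $-d=d'-(d+d')\in D$.

A point $\hat y$ of a set $Y\subset R^p$ is efficient, written $\hat y\in\mathcal E(Y,D)$, if $\hat y-d\notin Y$ for every $d\in D_S$. We call $Y$ a $D$-convex set when $Y+D$ is convex. A convex polyhedron is a set of the form $\{y\in R^p\mid By\geq b\}$.

We shall need the following basic fact [Corollary 11.7.3 in Rockafellar (1970)]:

**(H)** *If $V$ is a subspace of $R^\ell$ and $C\subsetneq V$ is a convex cone, then some nonzero $m\in V$ satisfies $m^Tz\geq0$ for all $z\in C$.*

For completeness we recall a standard proof. Fix $v\in V\setminus C$. Given finitely many points $z$ of $C$, let $w$ be the point of their convex hull nearest to $v$. Then $w\neq v$, and $(w-v)^T(z-v)\geq0$ for each of these points. By compactness of the unit sphere of $V$, a single unit vector $m\in V$ therefore satisfies $m^T(z-v)\geq0$ for all $z\in C$. Now replace $z$ by $\lambda z$ and let $\lambda\to+\infty$.

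## CHARACTERIZATIONS OF EFFICIENT POINTS

**Lemma 1:** Let $K\subset R^\ell$ be a convex cone containing $R^\ell_+$. Then there is a nonnegative matrix $P$ with $\ell$ columns such that

$$Pz\geq_L0\quad\text{for all } z\in K,\qquad\text{and}\qquad \ker P\subset K.$$

**Proof:** Among the nonnegative matrices with the first property (a zero row is one), choose $P$ of largest rank. Suppose that $\ker P\not\subset K$. By (H), some nonzero $m\in\ker P$ satisfies $m^Tz\geq0$ on $K\cap\ker P$. If the $j$-th column of $P$ is zero, then $e_j\in K\cap\ker P$, so $m_j\geq0$. Hence, adding to $m^T$ a large multiple of the sum of the rows of $P$, we get a nonnegative row which agrees with $m^T$ on $\ker P$. Append it to $P$ as the last row. The first property persists, since the new row matters only when $Pz=0$. The rank increases, since the new row does not vanish at $m\in\ker P$. This contradicts the choice of $P$. ∎

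We can now prove the main theorem. The equivalence of 1°) and 2°) is Theorem 2 of Martínez-Legaz (1991). The equivalence of 1°) and 3°), his Theorem 3, is obtained at the same time.

**Theorem 2:** Let $B$ be an $\ell\times p$ matrix, $b\in R^\ell$ and $\hat y\in Y=\{y\in R^p\mid By\geq b\}$. These three conditions are equivalent:

1°) $\hat y\in\mathcal E(Y,D)$.

2°) For some $r$ with $1\leq r\leq q$, an $r\times p$ matrix $M$ of rank $r$ satisfies

$$Md>_L0\quad(d\in D_S),\qquad My\geq M\hat y\quad(y\in Y).$$

3°) For some $r$ with $1\leq r\leq q$, a nonnegative $r\times\ell$ matrix $P$ of rank $r$ satisfies

$$PBd>_L0\quad(d\in D_S),\qquad PB\hat y=Pb.$$

**Proof:** If $P$ is as in 3°), then $M=PB$ satisfies both inequalities of 2°), since $My\geq Pb=M\hat y$ on $Y$. These inequalities imply 1°), because $\hat y-d\in Y$ with $d\in D_S$ would give both $Md\leq0$ and $Md>_L0$. So it remains to derive from 1°) a matrix $P$ as in 3°) for which $PB$ also has rank $r$.

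Put $s=B\hat y-b\geq0$ and

$$K=\{z\in R^\ell\mid z\geq Bd-ts\ \text{ for some } d\in D,\ t>0\}.$$

This is a convex cone containing $R^\ell_+$, $BD$ and $-s$. Take $P$ from Lemma 1. Then $PBd\geq_L0$ for all $d\in D$. Also $Ps\geq0$ and $-Ps\geq_L0$, so $Ps=0$, that is, $PB\hat y=Pb$.

Suppose that $PBd=0$ for some $d\in D_S$. Then $-Bd\in\ker P\subset K$, so $-Bd\geq Bd'-ts$ for some $d'\in D$ and $t>0$. This says that

$$B\big(\hat y-(d+d')/t\big)\geq b,$$

which by (1) contradicts the efficiency of $\hat y$. Hence $PBd>_L0$ for all $d\in D_S$.

A row of $PB$ lying in the span of the rows above it never supplies the first nonzero entry of a vector $PBx$. We may therefore delete all such rows, and the corresponding rows of $P$, keeping the relations just proved. If $r$ rows remain, then $PB$ has rank $r$, and hence so has $P$. We have $r\geq1$ because $D_S\neq\emptyset$. Finally, for $d\in D\cap(-D)$ the relations $\pm PBd\geq_L0$ give $PBd=0$, whence $r\leq q$. ∎

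Farkas' lemma, which we have not used, is a consequence. Take $D=\{d\mid c^Td\geq0\}$ with $c\neq0$. Then $q=1$, and efficiency means that $\hat y$ minimizes $c^Ty$ over $Y$. After scaling, 3°) provides a nonnegative row $P$ with $PB=c^T$ and $Pb=c^T\hat y$. The case $b=0$, $\hat y=0$ is Farkas' lemma.

Taking for $D$ the lexicographical cone, we recover Theorem 5 of Martínez-Legaz (1991).

**Corollary 3:** A point $\hat y$ of a convex polyhedron $Y\subset R^p$ is its lexicographical minimum if and only if $Ly\geq L\hat y$ on $Y$ for some lower triangular $p\times p$ matrix $L$ with ones on the diagonal.

**Proof:** Let $D=\{d\mid d\geq_L0\}$, so that $q=p$ and the efficient points are the lexicographical minima. A matrix $L$ as above preserves the first nonzero entry of every vector, so it satisfies 2°) of Theorem 2.

Conversely, let $M$ satisfy 2°). Every nonzero vector lies in $D_S$ or in $-D_S$, so $M$ is injective and $r=p$. Suppose that the first $i-1$ rows of $M$ vanish to the right of the diagonal. Since $e_i$ and $e_i+\lambda e_j$ belong to $D_S$ for $j>i$ and all real $\lambda$, we get $M_{ii}\geq0$ and $M_{ii}+\lambda M_{ij}\geq0$, so $M_{ij}=0$. By induction $M$ is lower triangular with nonnegative diagonal, and by injectivity the diagonal is positive. Rescaling the rows gives $L$. ∎

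The companion result, Theorem 8 of the same paper, requires only a different cone $K$.

**Theorem 4:** Let $D=\{d\in R^p\mid Bd\geq0\}$, where $B$ is an $\ell\times p$ matrix, and let $\hat y$ belong to a $D$-convex set $Y$. These two conditions are equivalent:

1°) $\hat y\in\mathcal E(Y,D)$.

2°) For some $r$ with $1\leq r\leq q$, an $r\times p$ matrix $M$ of rank $r$ satisfies

$$Md\geq0\quad(d\in D),\qquad Md\neq0\quad(d\in D_S),\qquad My\geq_LM\hat y\quad(y\in Y).$$

**Proof:** Under 2°), a point $\hat y-d\in Y$ with $d\in D_S$ would give both $Md>_L0$ and $-Md\geq_L0$. So 2°) implies 1°).

Now let $\hat y$ be efficient and put

$$K=\{z\in R^\ell\mid z\geq tB(y-\hat y)\ \text{ for some } y\in Y,\ t>0\}.$$

Since $Bd\geq0$ on $D$, this set is unchanged when $Y$ is replaced by the convex set $Y+D$. It is therefore a convex cone, and it contains $R^\ell_+$. Take $P$ from Lemma 1 and let $M=PB$. Then $Md\geq0$ on $D$ and $My\geq_LM\hat y$ on $Y$.

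If $Md=0$ for some $d\in D_S$, then $-Bd\in\ker P\subset K$, so $-Bd\geq tB(y-\hat y)$ for some $y\in Y$ and $t>0$. Thus $d'=t(\hat y-y)-d$ lies in $D$, and $y=\hat y-(d+d')/t$. By (1), this contradicts efficiency. Deleting rows as in the last paragraph of the proof of Theorem 2 gives rank $M=r$ with $1\leq r\leq q$. ∎
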